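# A short proof of the risk gap bound for convex loss functions under label noise

Claude

*Autonomous unpublished manuscript*

**Keywords:** Loss function; Noisy label learning; Risk gap bound; Convexity; Distant supervision

## Abstract

A model trained on noisy labels can have a higher clean risk than a model trained on correct labels. The main theorem of Deng et al. (2021) bounds this gap for bounded, convex, non-increasing loss functions under uniform noise. Existing proofs of such bounds first find the range of the loss, summed over all labels, on the probability simplex. In this paper, we replace that step by an inequality in one variable. Every model assigns the same expected probability to a uniformly random label, so a tangent and a chord of the loss give the theorem in one chain of three inequalities. The constant and the range of noise rates are unchanged, and neither smoothness nor monotonicity is needed. A second chain proves the companion theorem for class conditional noise. We also show that the argument applies to non-uniform noise, and that the uniform noise bound is attained on an explicit range of noise rates.

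## 1. Introduction

Distant supervision produces training data for relation extraction by matching text against a knowledge base (Riedel et al., 2010; Yao et al., 2019). Many of the resulting labels are wrong. It is therefore useful to know how much clean risk is lost when a deep neural network (DNN) minimizes the noisy risk. This quantity is called the risk gap.

Two strategies for controlling the gap through the loss function are relevant here. The first uses a symmetric loss, whose sum over all labels is constant. Ghosh et al. (2017) showed that under uniform noise the noisy risk is then an increasing affine function of the clean risk, so the gap vanishes. However, symmetric losses can be slow to train (Zhang & Sabuncu, 2018).

The second strategy only requires the sum to be bounded. Zhang and Sabuncu (2018) bounded the gap in this way for generalized cross entropy (GCE), and Englesson and Azizpour (2021) extended their argument to any loss for which bounds on the sum are supplied. Deng et al. (2021, Theorem 1) obtained an explicit bound for convex, non-increasing functions of the probability of the given label, and designed a loss by minimizing it. Recent analyses of other losses also begin with a lemma on the sum and then transfer it to the risks (Jana & Ghosh, 2026; Wang et al., 2025).

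In this paper, we prove the theorem of Deng et al. by following a single number, the probability that the model assigns to a random label. The tools are known. Writing uniform noise as a mixture of the correct label and a random label is standard (e.g., Lemire Paquin et al., 2026, Appendix A), and the same mixture defines label smoothing (Szegedy et al., 2016). Averaging a tangent and a chord is the classical proof of the inequalities of Jensen (1906) and of Edmundson and Madansky (Madansky, 1959). Our simplification lies in how these tools are combined.

The paper makes three contributions.

(1) We prove the uniform noise bound at full strength, with no auxiliary lemma and with convexity as the only condition on the loss.

(2) We prove the class conditional bound (Deng et al., 2021, Theorem 2) in one line, without convexity.

(3) We extend the first proof to non-uniform noise, and give examples in which all of its inequalities are equalities.

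Section 2 fixes the notations. Section 3 states the results and explains the argument, Section 4 compares it with earlier proofs, and Section 5 concludes. The appendices contain the complete proofs, none of which depends on a cited result.

## 2. Preliminaries

This section describes the learning problem and the conditions on the loss.

### 2.1. Notations and definitions

**Classification:** The label set is $\mathcal Y=\{0,1,\dots,K\}$ with $K\ge1$, and a clean sample $(\mathbf x,y)$ has an arbitrary distribution $\mathcal D$. A model $f$ is a measurable map from inputs to probability vectors:

$$f_k(\mathbf x)\ge0,\qquad \sum_{k=0}^K f_k(\mathbf x)=1 .$$

**Noisy labels:** The observed label is $\tilde y$. Under *class conditional noise*,

$$\mathbb P[\tilde y=j\mid \mathbf x,y]=\eta_{yj}\quad (j\ne y),$$

and we write $\eta_y=\sum_{j\ne y}\eta_{yj}$. *Uniform noise* with rate $\eta$ is the case $\eta_{yj}=\eta/K$.

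**Risk gap:** For a loss $l:[0,1]\to\mathbb R$, the clean and noisy risks are

$$R(f)=\mathbb E[l(f_y(\mathbf x))],\qquad R^\eta(f)=\mathbb E[l(f_{\tilde y}(\mathbf x))].$$

Let $f^*$ minimize $R$ and $\hat f$ minimize $R^\eta$ over the same class of models. The class is arbitrary; for example, it may consist of all DNNs with a given architecture. The risk gap is $R(\hat f)-R(f^*)$.

### 2.2. Conditions on the loss function

Deng et al. consider bounded losses with $l''\ge0$ and $l'\le0$ on $(0,1)$. Continuity at the endpoints is implicit in their work, since their bounds contain $l(0)$ and $l(1)$ and their proof integrates $l'$ up to these points. Such a loss is convex and non-increasing on $[0,1]$. If also $l(1)=0$, then $0\le l(p)\le l(0)$ for all $p$. Their hypotheses therefore imply those of Theorems 1 and 2 below.

## 3. The proposed proof

Section 3.1 treats the main theorem and Section 3.2 its class conditional companion. Section 3.3 gives two further results, which are not used in proving the theorems.

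### 3.1. The risk gap bound under uniform noise

**Theorem 1.** *Let $l:[0,1]\to\mathbb R$ be convex, and let the noise be uniform with rate $0\le\eta<\frac K{K+1}$. Then*

$$0\le R(\hat f)-R(f^*)\le B:=\frac{\eta\left(Kl(0)+l(1)-(K+1)\,l\!\left(\frac1{K+1}\right)\right)}{K-\eta(K+1)}. \tag{1}$$

Appendix A contains the proof. Uniform noise occasionally replaces the label by a random label $J$, and $f_J(\mathbf x)$ has mean $\frac1{K+1}$ for every model. For an affine loss, the replaced labels would therefore cost every model the same amount. A convex loss lies between two affine functions, its tangent at $\frac1{K+1}$ and its chord over $[0,1]$. On the replaced labels, one model can thus gain over another at most the vertical distance between these lines at $\frac1{K+1}$. The bound $B$ is this distance multiplied by the odds of replacement.

### 3.2. The risk gap bound under class conditional noise

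When the best clean risk is zero, the constants $0$ and $l(0)$ can take the place of the tangent and the chord.

**Theorem 2.** *Let $l$ be measurable with $0\le l(p)\le l(0)$ on $[0,1]$, and let $R(f^*)=0$. Under class conditional noise with $m:=\min_y(1-\eta_y)>0$,*

$$0\le R(\hat f)-R(f^*)\le\frac{l(0)\,\mathbb E[\eta_y]}{m}. \tag{2}$$

Appendix B contains the proof. The condition $m>0$ only ensures that the right side of Eq. (2) is defined.

### 3.3. Extension and sharpness

The estimates for Theorem 1 use the random label only through the mean of $f_J(\mathbf x)$. They therefore still apply when that mean is only known to lie in an interval.

**Proposition 1.** *Let $l$ be convex and non-increasing on $[0,1]$, and let $0\le\varepsilon<1$ and $0\le\alpha\le\beta\le1$. Suppose that*

$$\mathbb P[\tilde y=j\mid\mathbf x,y]=(1-\varepsilon)\mathbf 1\{j=y\}+\varepsilon\,\pi_j(\mathbf x,y),$$

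*where $\pi(\mathbf x,y)$ is a probability vector with all entries in $[\alpha,\beta]$. Then*

$$R(\hat f)-R(f^*)\le\frac{\varepsilon}{1-\varepsilon}\big((1-\alpha)l(0)+\alpha l(1)-l(\beta)\big). \tag{3}$$

The proof is in Appendix C. The noise may depend on the input, and $R(f^*)$ need not vanish. For $\alpha=\beta=\frac1{K+1}$, Eq. (3) reduces to the upper bound in Eq. (1).

Next, we show that the constant in Theorem 1 cannot be lowered in general.

**Proposition 2.** *Let $l$ be convex and non-increasing on $[0,1]$, and let $0\le\eta<\frac K{K+1}$ satisfy*

$$\eta\, l(0)+(1-\eta)\,l(1)\le l\!\left(\tfrac1{K+1}\right). \tag{4}$$

*Then there are a distribution, a model class and minimizers $f^*,\hat f$ whose risk gap under uniform noise with rate $\eta$ equals $B$.*

Appendix D gives the construction. For example, take $l(p)=1-\sqrt p$ and $K=96$, the number of relations in DocRED (Yao et al., 2019). Then Eq. (4) holds for all $\eta\le1-1/\sqrt{97}\approx0.898$.

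## 4. Comparison with existing proofs

We compare the argument first with that of Deng et al. (2021), and then with the closest other proofs known to us.

### 4.1. Comparison with the original proof

Table 1 lists the steps of the two proofs. The equation numbers in its middle column are those of Deng et al.

**Table 1.** Steps used to prove the two bounds.

| Step | Deng et al. (2021) | This paper |
|---|---|---|
| Lower estimate of the noise term | Jensen's inequality for $K+1$ points | One tangent |
| Upper estimate of the noise term | Comparison of two integrals of $l'$, a merging inequality, and $K$ successive merges | One chord |
| Passage to Theorem 1 | Expansion, inversion and subtraction of the risks, Eqs. (17)–(21) | One mixture identity and one chain |
| Theorem 2 | Eqs. (22)–(29) | One chain |

The original proof of Theorem 2 also infers from $R(f^*)=0$ that $f^*$ has loss exactly $l(0)$ on each wrong label. This can fail when $l$ vanishes on an interval ending at $1$. Appendix B needs only $l\le l(0)$, so it covers these losses too.

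### 4.2. Comparison with other bounded-sum proofs

Englesson and Azizpour (2021, Theorem 1) proved, in our notation, that if the loss summed over all labels always lies in $[B_L,B_U]$, then the gap is at most $\eta(B_U-B_L)/(K-\eta(K+1))$. To reach Eq. (1) by that route, one proves their theorem and then separately finds the minimum and maximum of $\sum_k l(p_k)$ on the simplex. In Appendix A, both tasks are done by taking the expectation of the scalar inequality (A.2). No function of several variables is optimized, and no extreme point or majorization argument is used.

The routes are closely related. Identity (A.1) is the decomposition used by Ghosh et al. (2017), written as a mixture. For GCE, averaging (A.2) recovers the sum bounds of Zhang and Sabuncu (2018), and the chord inequality becomes $p\le p^q$ for $0<q\le1$. The earlier proofs were already elementary. The gain here is a shorter complete argument for all convex losses, and we claim no new convexity inequality.

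## 5. Conclusion and discussion

The risk gap bound under uniform noise follows from two facts: the probability assigned to a random label has a mean that does not depend on the model, and a convex function lies between a tangent and a chord. The resulting proof keeps the original constant, needs fewer hypotheses, and extends to non-uniform noise.

Like the original theorems, these results concern exact minimizers of risks averaged over the noise. They do not address sampling error or the dynamics of training. Proposition 2 is a worst-case statement, and a particular architecture may have a much smaller gap.

## Appendix A

**Proof of Theorem 1.** The gap is nonnegative because $f^*$ minimizes $R$.

Put $\mu=\frac1{K+1}$ and $\varepsilon=\frac{\eta(K+1)}K<1$. Let $J$ be uniform on $\mathcal Y$ and independent of $(\mathbf x,y)$. Replacing $y$ by $J$, independently with probability $\varepsilon$, produces each wrong label with probability $\varepsilon\mu=\eta/K$, which is the given noise. So for every model $f$,

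$$R^\eta(f)=(1-\varepsilon)R(f)+\varepsilon\,\mathbb E[l(f_J(\mathbf x))]. \tag{A.1}$$

Also $\mathbb E[f_J(\mathbf x)]=\mu$, since the entries of $f(\mathbf x)$ sum to $1$.

Let $s=l'(\mu)$, or a one-sided derivative if $l$ has a corner at $\mu$. By convexity,

$$l(\mu)+s(p-\mu)\le l(p)\le(1-p)\,l(0)+p\,l(1),\qquad 0\le p\le1. \tag{A.2}$$

In (A.1), use the left inequality with $p=\hat f_J(\mathbf x)$ and the right inequality with $p=f^*_J(\mathbf x)$. Both variables have mean $\mu$, and $\hat f$ minimizes $R^\eta$, so

$$(1-\varepsilon)R(\hat f)+\varepsilon\,l(\mu)\;\le\;R^\eta(\hat f)\;\le\;R^\eta(f^*)\;\le\;(1-\varepsilon)R(f^*)+\varepsilon\,\frac{Kl(0)+l(1)}{K+1}. \tag{A.3}$$

Since $\frac\varepsilon{1-\varepsilon}=\frac{\eta(K+1)}{K-\eta(K+1)}$, comparing the two ends gives Eq. (1). □

## Appendix B

**Proof of Theorem 2.** The gap is nonnegative as before. Given $(\mathbf x,y)$, the label is correct with probability at least $m$, and the loss on a wrong label lies in $[0,l(0)]$. Hence

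$$m\,R(\hat f)\;\le\;R^\eta(\hat f)\;\le\;R^\eta(f^*)\;\le\;R(f^*)+l(0)\,\mathbb P[\tilde y\ne y].$$

Since $R(f^*)=0$ and $\mathbb P[\tilde y\ne y]=\mathbb E[\eta_y]$, division by $m$ gives Eq. (2). □

## Appendix C

**Proof of Proposition 1.** Given $(\mathbf x,y)$, draw $J$ from $\pi(\mathbf x,y)$. Then (A.1) holds, and

$$\mu_f:=\mathbb E[f_J(\mathbf x)]=\mathbb E\Big[\sum_j\pi_j(\mathbf x,y)f_j(\mathbf x)\Big]\in[\alpha,\beta].$$

Averaging (A.2), with the tangent taken at $\mu_f$, gives

$$l(\mu_f)\le\mathbb E[l(f_J(\mathbf x))]\le(1-\mu_f)\,l(0)+\mu_f\,l(1).$$

If $\mu_f\in\{0,1\}$, this holds without a tangent, because then $f_J(\mathbf x)=\mu_f$ almost surely. As $l$ is non-increasing, the left side is at least $l(\beta)$ and the right side is at most $(1-\alpha)l(0)+\alpha l(1)$. Therefore

$$(1-\varepsilon)R(\hat f)+\varepsilon\,l(\beta)\le R^\eta(\hat f)\le R^\eta(f^*)\le(1-\varepsilon)R(f^*)+\varepsilon\big((1-\alpha)l(0)+\alpha l(1)\big),$$

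which gives Eq. (3). □

## Appendix D

**Proof of Proposition 2.** Keep $\mu$ and $\varepsilon$ from Appendix A, and put $U=\frac{Kl(0)+l(1)}{K+1}$. Then $B=\frac\varepsilon{1-\varepsilon}(U-l(\mu))\ge0$. With $r=l(\mu)-B$, we have

$$(1-\varepsilon)r+\varepsilon U=l(\mu),\qquad (1-\varepsilon)l(1)+\varepsilon U=\eta\,l(0)+(1-\eta)\,l(1),$$

where the second identity uses $\varepsilon(1-\mu)=\eta$. Eq. (4) now gives $r\ge l(1)$. Also $r\le l(\mu)\le l(0)$. Hence $r=t\,l(0)+(1-t)\,l(1)$ for some $t\in[0,1]$.

Let $\mathbf x$ be uniform on $[0,1]$ and let $y=0$. Take a class consisting of two models:

- $\hat f$ always outputs $(\mu,\dots,\mu)$;
- $f^*$ puts all probability on label $1$ when $\mathbf x<t$, and on label $0$ otherwise.

Then $R(\hat f)=R^\eta(\hat f)=l(\mu)$ and $R(f^*)=r$. By (A.1), $R^\eta(f^*)=(1-\varepsilon)r+\varepsilon U=l(\mu)$. Thus $f^*$ is a minimizer of $R$, $\hat f$ is a minimizer of $R^\eta$, and the gap is $l(\mu)-r=B$. □

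## References

Deng, L., Yang, B., Kang, Z., Yang, S., & Wu, S. (2021). A noisy label and negative sample robust loss function for DNN-based distant supervised relation extraction. *Neural Networks*, *139*, 358–370.

Englesson, E., & Azizpour, H. (2021). Generalized Jensen-Shannon divergence loss for learning with noisy labels. In *Advances in neural information processing systems, Vol. 34*. arXiv:2105.04522.

Ghosh, A., Kumar, H., & Sastry, P. S. (2017). Robust loss functions under label noise for deep neural networks. In *Proceedings of AAAI* (pp. 1919–1925).

Jana, S., & Ghosh, A. (2026). rSDNet: Unified robust neural learning against label noise and adversarial attacks. arXiv:2603.17628.

Jensen, J. L. W. V. (1906). Sur les fonctions convexes et les inégalités entre les valeurs moyennes. *Acta Mathematica*, *30*, 175–193.

Lemire Paquin, A., Chaib-Draa, B., & Giguère, P. (2026). Symmetrization of loss functions for robust training of neural networks in the presence of noisy labels. arXiv:2605.20347.

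Madansky, A. (1959). Bounds on the expectation of a convex function of a multivariate random variable. *The Annals of Mathematical Statistics*, *30*(3), 743–746.

Riedel, S., Yao, L., & McCallum, A. (2010). Modeling relations and their mentions without labeled text. In *Proceedings of ECML PKDD* (pp. 148–163).

Szegedy, C., Vanhoucke, V., Ioffe, S., Shlens, J., & Wojna, Z. (2016). Rethinking the Inception architecture for computer vision. In *Proceedings of CVPR* (pp. 2818–2826).

Wang, J., et al. (2025). Variation-bounded loss for noise-tolerant learning. arXiv:2511.12143.

Yao, Y., et al. (2019). DocRED: A large-scale document-level relation extraction dataset. In *Proceedings of ACL* (pp. 764–777).

Zhang, Z., & Sabuncu, M. R. (2018). Generalized cross entropy loss for training deep neural networks with noisy labels. In *Advances in neural information processing systems, Vol. 31*. arXiv:1805.07836.
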